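# THE PRICE OF MONOTONE ADMISSIBILITY IN HIERARCHICAL CLUSTERING OF METRIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**—A clustering algorithm is monotone admissible if its output depends only on the rank order of the distances. Chen and Van Ness found only two such algorithms in the Lance and Williams family, and suggested that the condition may be too demanding. The present paper measures its cost for data satisfying the triangle inequality. For any $0<\varepsilon,\delta\le 1$, a polynomial-time monotone admissible algorithm is given whose dendrogram has the following property. Any $k$ centers can be extended to at most $(1+\varepsilon)k$ centers so that, for every $r$, the number of points farther than $\kappa r$ from the new centers in the dendrogram is at most $1+\delta$ times the number farther than $r$ from the old centers in the data. The constant $\kappa=(\varepsilon\delta)^{-1-o(1)}$ depends neither on the data nor on $k$. Thus one dendrogram, built from ranks and suitably cut into at most $(1+\varepsilon)k$ pieces, is within a constant factor of the optimum for $k$-median, $k$-means and every monotone symmetric norm. For fixed $\delta$, no hierarchical algorithm has a better exponent of $\varepsilon$, even if it uses the numerical distances. For the maximum diameter criterion with exactly $k$ clusters, and with no limit on running time, the best approximation ratio of a deterministic monotone admissible hierarchical algorithm is shown to be exactly 6, against $3+2\sqrt2\approx5.83$ without the condition.

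Clustering admissibility; Monotone admissibility; Dendrograms; Ultrametrics; Center-based clustering; Price of hierarchy

## 1. MONOTONE ADMISSIBILITY AND THE QUALITY OF A DENDROGRAM

Monotone admissibility, one of the conditions of Fisher and Van Ness,$^{(1)}$ is meant for applications in which the order of the distances can be trusted but their numerical scale cannot. Chen and Van Ness$^{(2)}$ proved that, among the Lance and Williams algorithms, it holds for nearest neighbor and farthest neighbor and for no others. In view of the weaknesses of these two algorithms, they suggested that the condition may be too much to require. The present paper asks how good a monotone admissible algorithm can be when its form is not restricted.

Let $X$ be a set of $n$ points with a symmetric distance $d\ge0$ such that $d(x,x)=0$. The data are called *metric* if the triangle inequality holds; repeated points are allowed. A hierarchical algorithm produces a sequence of clusterings, called stages, which passes from the singletons to $\{X\}$ by combining two clusters at a time. All algorithms here are deterministic, and ties may be broken by the labels of the points.

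The clusters form a binary tree, the *dendrogram*. Let $u(x,y)$ be the diameter of the smallest cluster containing both $x$ and $y$. Then $u\ge d$, and $u$ satisfies the ultrametric inequality $u(x,z)\le\max\{u(x,y),u(y,z)\}$.

**Definition 1.** A hierarchical algorithm is *monotone admissible* if it produces the same stages from $g\circ d$ as from $d$, for every strictly increasing $g$ with $g(0)=0$.

The algorithms below use the distance matrix only by comparing its entries. They are therefore also unaffected by a transformation made at an intermediate stage, as is required in reference (2).

Many clustering criteria judge a set $S$ of centers by the numbers $d(x,S)=\min_{s\in S}d(x,s)$. The $k$-center, $k$-median and $k$-means criteria use their maximum, their sum and their sum of squares. All symmetric criteria of this kind are determined by the function

$$N_d(S,r)=|\{x\in X: d(x,S)>r\}|,\qquad r\ge0.$$

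Define $u(x,T)$ and $N_u(T,r)$ in the same way. The following condition asks one dendrogram to serve all these criteria.

**Definition 2.** Let $0\le\varepsilon,\delta\le1$ and $\kappa\ge1$. A hierarchical algorithm is *$(\varepsilon,\delta)$ center admissible with constant $\kappa$* if, for every metric data set and every nonempty $S\subseteq X$, there is a set $T$ with $S\subseteq T\subseteq X$ such that

$$|T|\le(1+\varepsilon)|S|\quad\text{and}\quad N_u(T,\kappa r)\le(1+\delta)\,N_d(S,r)\quad\text{for all } r\ge0. \tag{1}$$

The set $T$ determines a clustering by cutting $|T|-1$ branches of the dendrogram (see Corollary 9). The dendrogram is built before $S$, $k$ or the criterion is known, but the choice of branches may depend on them and on the numerical distances.

Some freedom of this kind is needed. Take two groups of $w$ coincident points at distance 1, and one further point at distance $D>1$ from both. The ranks do not depend on $D$. For very large $D$, a good two-cluster stage for the $k$-median criterion must isolate the last point. For $D=2$, that stage costs $w$ and the optimum is at most 2.

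Section 2 shows that Definitions 1 and 2 can be satisfied together for all $0<\varepsilon,\delta\le 1$. Section 3 shows that the dependence on $\varepsilon$ is nearly the best possible. Section 4 treats the maximum diameter criterion, for which the stages themselves can be used (see Table 1).

**Table 1.** Worst-case ratio of the largest diameter at the $k$-cluster stage to the optimum, for metric data

| Algorithm | Uses only ranks | Ratio |
|---|---|---|
| Nearest neighbor$^{(3,4)}$ | yes | $\Theta(k)$ |
| Farthest neighbor$^{(4,5)}$ | yes | between $\Omega(k)$ and $O(k^{1.30})$ |
| Doubling algorithms$^{(3,6)}$ | no | 8 |
| Best possible, no time limit$^{(7)}$ | no | $3+2\sqrt2$ |
| Theorem 18, polynomial time | yes | at most 8 |
| Theorem 17, best possible, no time limit | yes | 6 |

The earlier constant-factor guarantees use numerical distances. Besides those in Table 1, Plaxton$^{(8)}$ obtained them for $k$-median and for $k$-means, with a hierarchy built for the given criterion. Random ultrametrics serve many criteria, but with a loss of $O(\log n)$ for expected distances$^{(9)}$ and $O(\log^2 n)$ for a wider class of clustering costs.$^{(10)}$ Once an ultrametric is given, Draganov *et al.*$^{(11)}$ find its optimal $k$-center, $k$-median and $k$-means solutions for all $k$ by sorting. Theorem 8 supplies an ultrametric whose solutions with $\lfloor(1+\varepsilon)k\rfloor$ centers are within a constant factor of the best $k$ centers for the original data.

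For ordinal data, Ghoshdastidar *et al.*$^{(12)}$ proved recovery results in a planted model, and Kuroda *et al.*$^{(13)}$ considered order invariance as an axiom. Burkhardt *et al.*$^{(14)}$ studied flat clustering with weaker information, in which each point ranks only its own distances. There, exponentially many centers in $k$ are needed for a bounded ratio.

## 2. A MONOTONE ADMISSIBLE AND CENTER ADMISSIBLE ALGORITHM

Fix integers $p\ge1$ and $q\ge2$, and put

$$a=15pq,\qquad c=2a+5,\qquad h=36a.$$

The algorithm first selects thresholds $0=t_0\le t_1\le\dots\le t_J$ among the entries of the distance matrix. Multiplication of a threshold is replaced by the formation of chains, an idea familiar from metrization theory.$^{(15)}$

Given $t_j$, let $\rho_j(x,y)$ be the least number of steps in a chain of data points from $x$ to $y$ whose steps all have length at most $t_j$. It is infinite if there is no such chain. Ordinarily, put

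$$t_{j+1}=\max\{d(x,y):\rho_j(x,y)\le h\}. \tag{2}$$

There is one exception. If $j\ge p$ and $t_j=t_{j-p}$, let $t_{j+1}$ be the smallest entry exceeding $t_j$; if there is none, stop with $J=j$.

No value occurs more than $p+1$ times. Hence $J=O(pn^2)$, and $t_{J-1}=t_J$ is the largest entry. Each $\rho_j$ satisfies the triangle inequality, and $\rho_j\le\rho_i$ when $i\le j$.

**Lemma 3.**

(i) If $j<J$ and $\rho_j(x,y)\le h$, then $d(x,y)\le t_{j+1}$.

(ii) If the data are metric and $r\ge0$, there is an $i\le J-p$ such that every entry not exceeding $r$ is at most $t_i$, and $t_{i+p}\le h^{p+1}r$.

*Proof.* Part (i) is clear when equation (2) is used. In the exceptional case $t_j=t_{j-1}$, so $t_j$ came from equation (2) and $\rho_j=\rho_{j-1}$. Thus $d(x,y)\le t_j$.

For (ii), decrease $r$ to the largest entry not exceeding it, and take the least $i$ with $t_i\ge r$. By the triangle inequality, $t_{j+1}\le ht_j$ whenever equation (2) is used. If $i>0$, then $t_{i-1}<r$. So $t_i\le hr$ if $t_i$ came from equation (2), and $t_i\le r$ otherwise. The bound $t_i\le hr$ also holds for $i=0$. Since $t_i$ is the first occurrence of its value, the exception cannot arise for $j=i,\dots,i+p-1$. Hence $i+p\le J$ and $t_{i+p}\le h^pt_i$. □

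The clustering is done in rounds $j=0,\dots,J-1$. Round $j$ turns a partition $P_j$ into a coarser partition $P_{j+1}$, where $P_0$ consists of the singletons. Write

$$B_i(x)=\{y:\rho_i(x,y)\le2\}.$$

The pair $(x,i)$ is called a *request* of *weight* $|B_i(x)|$. It asks that the ball $B_i(x)$ be put into one cluster, and it is considered in at most $p$ rounds. The requests *pending* in round $j$ are all the $(x,j)$, together with those $(x,i)$, $i>j-p$, which were deferred in round $j-1$. A round has two steps.

*Step 1.* A pending request $(x,i)$ is *deferred* if there are a point $z$ and pending requests $(y_1,i),\dots,(y_q,i)$ such that

1. each $(y_l,i)$ has weight at least that of $(x,i)$;
2. $\rho_j(z,x)\le a$, and $\rho_j(z,y_l)\le a$ for all $l$; and
3. the $q$ numbers $\rho_j(z,y_l)$ differ pairwise by at least 11.

One of the $y_l$ may be $x$. All other pending requests are *granted*. Form the finest coarsening of $P_j$ in which the ball of each granted request lies in one class. Its classes are called *blocks*.

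*Step 2.* For $x\in X$, let $W(x)$ be the union of the blocks that contain a point $y$ with $\rho_j(x,y)\le5a$. Start with $R=X$, and repeat the following until $R$ is empty. Choose $x\in X$ to maximize $|W(x)\cap R|$, put

$$G=W(x)\cap R,\qquad C=R\cap\bigcup\{W(y):y\in X,\ W(y)\cap G\ne\emptyset\},$$

and remove $C$ from $R$. The sets $C$ form $P_{j+1}$, and $G\subseteq C$ is called the *core* of $C$. This is the greedy covering rule of Charikar *et al.*,$^{(16)}$ applied to blocks.

Every $C$ is a union of blocks. In the last round $W(x)=X$, so $P_J=\{X\}$. Carrying out the mergers of each round two clusters at a time gives a hierarchical algorithm, denoted $\mathrm A(p,q)$.

The algorithm only compares entries, so it is monotone admissible. It also runs in polynomial time. Indeed, for given $(x,i)$ and $z$, the test in Step 1 asks for $q$ suitably spaced numbers in a list, and one pass through the sorted list decides this.

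**Lemma 4.** Every cluster of $P_j$ has diameter at most $t_j$.

*Proof.* This is true for $j=0$. Assume it for $j$. We first show that $\rho_j(v,v')\le a$ whenever $v$ and $v'$ lie in the same block. This is clear if they lie in the same cluster of $P_j$.

Otherwise there is a sequence of granted requests, at points $x_0,\dots,x_e$, such that the first ball meets the cluster of $v$, the last ball meets the cluster of $v'$, and consecutive balls meet a common cluster of $P_j$. Then

$$\rho_j(v,x_0)\le3,\qquad \rho_j(x_\nu,x_{\nu+1})\le5,\qquad \rho_j(x_e,v')\le3.$$

Assume, for contradiction, that $\rho_j(x_0,x_e)\ge15p(q-1)$. For each $l=0,\dots,p(q-1)$, select the first request in the sequence with $\rho_j(x_0,x_\nu)\ge15l$. Its distance from $x_0$ is at most $15l+4$. These $p(q-1)+1$ distances are at most $a$ and differ pairwise by at least 11.

Pending requests have at most $p$ different second coordinates, so $q$ of the selected requests have the same one. A lightest of these $q$ satisfies the conditions for deferral with $z=x_0$, although it was granted. This contradiction gives $\rho_j(v,v')<15p(q-1)+6\le a$.

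Each $W(x)$ therefore has $\rho_j$-diameter at most $12a$. Each cluster of $P_{j+1}$ then has $\rho_j$-diameter at most $36a=h$, and Lemma 3(i) applies. □

The next lemma shows that the evidence against a request multiplies each time it is deferred.

**Lemma 5.** Suppose that $(x,i)$ is deferred in round $j=i+\nu-1$, where $1\le\nu\le p$. Then there is a set $Y$ of $q^\nu$ points such that, for distinct $y,y'\in Y$,

$$|B_i(y)|\ge|B_i(x)|,\qquad \rho_j(x,y)\le2a+1,\qquad \rho_i(y,y')\ge9.$$

*Proof.* Let $y_1,\dots,y_q$ be as in Step 1. They are within $\rho_j$-distance $2a$ of $x$, and their mutual $\rho_j$-distances are at least 11.

If $\nu=1$, put $Y_l=\{y_l\}$. If $\nu>1$, then $(y_l,i)$ was deferred in round $j-1$. Let $Y_l$ be the set of $q^{\nu-1}$ points given for it by induction. Since $2a+1\le h$, Lemma 3(i) shows that $\rho_j(y_l,y)\le1$ for $y\in Y_l$.

In either case, points of different sets $Y_l$ satisfy $\rho_i\ge\rho_j\ge9$. Thus $Y=\bigcup_lY_l$ has the required properties. □

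The exchange argument in the next proof is that of reference (16).

**Lemma 6.** Let $F$ be a union of clusters of $P_{j+1}$, and let $V$ be a union of $\gamma$ of the sets $W(z)$ of round $j$. Then there are at most $\gamma$ clusters of $P_{j+1}$ outside $F$ whose total size is at least $|V\setminus F|$.

*Proof.* List the clusters outside $F$ as $C_1,C_2,\dots$ in order of creation, with cores $G_1,G_2,\dots$, and continue both lists with empty sets. Put $R_\nu=C_\nu\cup C_{\nu+1}\cup\cdots$. By Step 2, every $z$ satisfies $|W(z)\cap R_\nu|\le|G_\nu|$. Moreover, if $W(z)$ meets $G_\nu$, then it misses $R_{\nu+1}$.

We show by induction on $\gamma$ that, for all $\nu$,

$$|V\cap R_\nu|\le|C_\nu|+\dots+|C_{\nu+\gamma-1}|.$$

The case $\gamma=0$ is trivial. If one of the $\gamma$ sets meets $G_\nu$, let $V'$ be the union of the others. Then

$$|V\cap R_\nu|\le|C_\nu|+|V'\cap R_{\nu+1}|.$$

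If none meets $G_\nu$, let $W$ be any one of them and $V'$ the union of the others. Then

$$|V\cap R_\nu|\le|C_\nu\setminus G_\nu|+|W\cap R_\nu|+|V'\cap R_{\nu+1}|\le|C_\nu|+|V'\cap R_{\nu+1}|.$$

Applying the induction hypothesis to $V'$ proves the claim. The case $\nu=1$ is the lemma. □

The next lemma treats a single scale. Each center added to the dendrogram is paid for by $m$ centers that are no longer needed $p$ rounds later.

**Lemma 7.** Let $\delta>0$, and let $m$ be a positive integer with $q^p\ge m(1+1/\delta)$. Let $0\le i\le J-p$ and $j=i+p-1$. For a nonempty $S'\subseteq X$, put $U=X\setminus\bigcup_{s\in S'}B_i(s)$. Then there are sets $S''\subseteq S'$ and $E\subseteq X$ such that

(i) $m|E|\le|S'|-|S''|$;

(ii) every point of $S'$ is within $\rho_j$-distance $2c$ of $S''$; and

(iii) $N_u(S'\cup E,\,t_{i+p})\le(1+\delta)|U|$.

*Proof.* Call two points *near* if their $\rho_j$-distance is at most $c$. Choose a maximal family of disjoint *groups*, each consisting of $m+1$ points of $S'$ near a common point of $X$. Let there be $\gamma$ groups, with common points $z_1,\dots,z_\gamma$. By maximality,

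$$\text{each point of }X\text{ is near at most }m\text{ points of }S'\text{ outside the groups.} \tag{3}$$

Obtain $S''$ from $S'$ by deleting all but one point of each group. Then (ii) holds, and $|S'|-|S''|=m\gamma$.

Let $F$ be the union of the clusters of $P_{j+1}$ that meet $S'$, and let $V=W(z_1)\cup\dots\cup W(z_\gamma)$, with the sets $W$ of round $j$. Each $s\in S'$ falls under one of three cases.

First, suppose that $s$ is near a member of a group. This includes the members themselves. Then $B_i(s)$ lies within $\rho_j$-distance $2c+2=4a+12\le5a$ of some $z_l$. Hence $B_i(s)\subseteq V$.

Second, suppose that $(s,i)$ is granted in one of the rounds $i,\dots,j$. Then $B_i(s)\subseteq F$.

Third, suppose that neither of these holds. Then $(s,i)$ is deferred in round $j$, and Lemma 5 gives a set $Y$ of $q^p$ points. The balls $B_i(y)$, $y\in Y$, are disjoint, and a ball $B_i(s')$ with $s'\in S'$ meets at most one of them. If it does meet one, then $\rho_j(s,s')\le2a+5=c$. Since $s$ is near no member of a group, statement (3) allows at most $m$ such points $s'$.

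Thus at least $q^p-m\ge m/\delta$ of the balls $B_i(y)$ lie in $U$. Each has at least $|B_i(s)|$ points, all of them near $s$. Therefore

$$|B_i(s)|\le\frac{\delta}{m}\,|\{x\in U:x\text{ is near }s\}|.$$

Sum this over all $s$ of the third kind. By statement (3), their balls contain at most $\delta|U|$ points in all.

It follows that $|X\setminus F|\le(1+\delta)|U|+|V\setminus F|$. Let $E$ contain one point from each of the at most $\gamma$ clusters given by Lemma 6. Then (i) holds, and at most $(1+\delta)|U|$ points lie in clusters of $P_{j+1}$ that miss $S'\cup E$. Lemma 4 now gives (iii). □

Lemmas 3–7 lead to the main result.

**Theorem 8.** Let $0<\varepsilon,\delta\le1$ and $L=1/(\varepsilon\delta)$. For any integer $p\ge1$, put $q=\lceil(4pL)^{1/p}\rceil$. Then the polynomial-time algorithm $\mathrm A(p,q)$ is monotone admissible, and it is $(\varepsilon,\delta)$ center admissible with constant

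$$\kappa=(540pq)^{p+1}\le(1080p)^{p+1}(4pL)^{1+1/p}. \tag{4}$$

For $p=\lceil\sqrt{\log 2L}\,\rceil$, this constant is $L^{1+o(1)}$ as $L\to\infty$.

*Proof.* Take $m=\lceil p/\varepsilon\rceil$. Then $m(1+1/\delta)\le4pL\le q^p$, so Lemma 7 is available. Let the data be metric and let $S$ be given. Put $S_0=\dots=S_{p-1}=S$. For $i=0,\dots,J-p$ in turn, apply Lemma 7 with $S'=S_i$, and call the resulting sets $S_{i+p}$ and $E_i$. Define

$$T=S\cup E_0\cup\dots\cup E_{J-p}.$$

The inequalities $m|E_i|\le|S_i|-|S_{i+p}|$ telescope within each residue class modulo $p$. Hence $\sum_i|E_i|\le p|S|/m\le\varepsilon|S|$.

We claim that $d(s,S_i)\le t_i$ for all $s\in S$ and all $i$. This is clear for $i<p$. If it holds for $i$, then Lemma 7(ii) puts $s$ within $\rho_{i+p-1}$-distance $1+2c\le h$ of $S_{i+p}$. Lemma 3(i) then gives the claim for $i+p$.

Consequently, every $x$ with $d(x,S)\le t_i$ lies in $B_i(s')$ for some $s'\in S_i$. By Lemma 7(iii),

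$$N_u(T,t_{i+p})\le(1+\delta)N_d(S,t_i),\qquad 0\le i\le J-p.$$

Given $r\ge0$, choose $i$ by Lemma 3(ii). Then

$$N_u(T,h^{p+1}r)\le N_u(T,t_{i+p})\le(1+\delta)N_d(S,t_i)\le(1+\delta)N_d(S,r).$$

This is condition (1) with $\kappa=h^{p+1}$. The inequality in (4) follows from $q\le2(4pL)^{1/p}$. For the stated $p$, it gives $\log\kappa\le\log L+O(\sqrt{\log L}\,\log\log L)$. □

The dendrogram depends only on the ranks. The conclusion therefore holds simultaneously for every metric with the same rank order as the input, even if the input itself is not metric.

A norm is called *monotone symmetric* if it is unchanged by permuting coordinates and is nondecreasing in each coordinate on nonnegative vectors.

**Corollary 9.** Let $\varepsilon$, $\delta$ and $\kappa$ be as in Theorem 8, let the data be metric, and let $S$ be any set of $k$ data points. By cutting branches of the dendrogram, $X$ can be divided into at most $(1+\varepsilon)k$ clusters, each containing a center, with the following properties. Here $\tau(x)$ is the center of the cluster of $x$.

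(i) For every monotone symmetric norm,
$$\|(d(x,\tau(x)))_{x\in X}\|\le2\kappa\,\|(d(x,S))_{x\in X}\|.$$

(ii) For every nondecreasing loss function $\phi\ge0$,
$$\sum_x\phi\big(d(x,\tau(x))/\kappa\big)\le(1+\delta)\sum_x\phi\big(d(x,S)\big).$$

(iii) For every integer $z\ge0$, part (ii) remains true if the $z$ largest terms on the right and the $\lceil(1+\delta)z\rceil$ largest terms on the left are discarded.

*Proof.* Take $T$ satisfying condition (1). There are $|T|-1$ nodes both of whose children meet $T$. At each, cut one of the two downward branches. This leaves $|T|$ pieces.

From any $x$, one can climb along uncut branches to the smallest cluster containing $x$ that meets $T$, and then descend along uncut branches to a point $\tau(x)\in T$. The same is true from any internal node. Thus each piece contains exactly one point of $T$, and $d(x,\tau(x))\le u(x,T)$.

Let $u_1\ge\dots\ge u_n$ and $d_1\ge\dots\ge d_n$ be the numbers $u(x,T)$ and $d(x,S)$. Condition (1) with $r=d_l$ gives $N_u(T,\kappa d_l)\le2(l-1)$, and so $u_{2l}\le u_{2l-1}\le\kappa d_l$. Splitting $(u_l)$ into its odd and even coordinates proves (i).

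For $y\ge0$, let $f(y)$ and $f'(y)$ count the terms $\phi(d_l)$ and $\phi(u_l/\kappa)$, respectively, that exceed $y$. Then $f'(y)\le(1+\delta)f(y)$. This is trivial if $f(y)=n$. Otherwise it follows from condition (1), with $r$ the largest $d_l$ such that $\phi(d_l)\le y$. Hence

$$\big(f'(y)-\lceil(1+\delta)z\rceil\big)^+\le(1+\delta)\big(f(y)-z\big)^+.$$

Integration over $y$ gives (iii), and the case $z=0$ is (ii). □

## 3. NECESSARY CONDITIONS FOR CENTER ADMISSIBILITY

The first two lemmas of this section apply to all hierarchical algorithms. Their proofs use only condition (1), the ultrametric inequality and $u\ge d$. In particular, they do not use the requirement $S\subseteq T$.

**Lemma 10.** If an algorithm is $(\varepsilon,\delta)$ center admissible with constant $\kappa$, then $\kappa\ge K$ for every positive integer $K$ with $\varepsilon K<1$.

*Proof.* On the real line, place $w_l=5^{K+1-l}$ points at position $l$, for $l=1,\dots,K+1$. Then $\sum_{l>i}w_l<w_i/4$. Fix $i\le K$, and let $S$ contain one point from each of the positions $1,\dots,i$. The corresponding set $T$ has at most $i$ points.

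By condition (1) with $r=0$, fewer than $w_i/2$ points have $u(x,T)>0$. So $T$ has exactly one point at each position $l\le i$, and more than half of the points there are at $u$-distance 0 from it. Call this majority class $Z_l$. It does not depend on $i$, because $u=0$ is an equivalence relation. Let $Z_{K+1}$ consist of the single point at position $K+1$.

By condition (1) with $r=1$, fewer than $w_{i+1}/2$ points have $u(x,T)>\kappa$. Hence $Z_{i+1}$ is within $u$-distance $\kappa$ of some $Z_l$ with $l\le i$. By induction and the ultrametric inequality, $Z_{K+1}$ is within $u$-distance $\kappa$ of $Z_1$. Since $u\ge d$, it follows that $\kappa\ge K$. □

**Lemma 11.** If $\varepsilon<1$, no algorithm is $(\varepsilon,0)$ center admissible.

*Proof.* Assume, for contradiction, that one is, with constant $\kappa$. Choose an integer $K>\kappa$. Let $X$ consist of disjoint sets $X_0,\dots,X_K$, where $X_i$ has $b_i=2^i(K+2)$ points, of which $K+2-i$ coincide. All other distances within $X_i$ equal $\eta=1/(2\kappa)$, and all distances between $X_i$ and $X_l$, $l\ne i$, equal $|i-l|$. These data are metric.

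Fix $i<K$, and let $S$ consist of one of the coincident points of $X_i$. Then $T$ is a single point $t$. Apply condition (1) three times.

With $r=0$, at least $K+2-i$ points coincide with $t$. Thus $t\in X_l$ for some $l\le i$.

With $r=\eta$, at least $b_i$ points are within $u$-distance $1/2$ of $t$. They all lie in $X_l$. Thus $l=i$, and they make up the whole of $X_i$.

With $r=1$, at least $b_{i+1}>b_0+\dots+b_i$ points are within $u$-distance $\kappa$ of $t$. One of them lies in a set with index greater than $i$.

Every point outside $X_K$ is therefore within $u$-distance $\kappa$ of a point in a later set. The ultrametric inequality gives $u(x,y)\le\kappa$ for some $x\in X_0$ and $y\in X_K$. But $d(x,y)=K>\kappa$. □

**Lemma 12.** Neither nearest neighbor nor farthest neighbor is $(\varepsilon,\delta)$ center admissible for any $\varepsilon$ and $\delta$.

*Proof.* Given $\kappa$, choose integers $e>2\kappa$ and $M>2^{e+1}$, and numbers $1<w_1<\dots<w_e<2$. Let $X=\{0,1\}^e\times\{1,\dots,M\}$, a union of $M$ cubes. The distance between two points is $\sum_lw_l|x_l-y_l|$, plus 2 if they lie in different cubes.

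Both algorithms complete every cube before joining two cubes. For nearest neighbor, this holds because each cube is connected by steps shorter than 2.

For farthest neighbor, suppose that the clusters are the subcubes spanned by the first $l<e$ coordinates. The closest pairs are exactly those in the same cube that differ only in coordinate $l+1$, and they form a perfect matching. Mergers never decrease farthest-neighbor distances, so all these pairs are combined next. Induction on $l$ proves the assertion.

Thus $u>2\kappa$ between different cubes. If $S$ is one cube, then $N_d(S,2)=0$. Condition (1) forces $T$ to meet all $M>2|S|$ cubes, which is impossible. □

**Theorem 13.** Fix $0<\delta\le1$.

(i) The infimum of the constants of $(\varepsilon,\delta)$ center admissible algorithms is $\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$, whether or not the algorithms are required to be monotone admissible.

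(ii) No algorithm is $(0,\delta)$ center admissible, and none is $(\varepsilon,0)$ center admissible with $\varepsilon<1$.

(iii) No Lance and Williams algorithm, in the sense of reference (2), is both monotone admissible and center admissible.

*Proof.* Lemma 10 gives $\kappa\ge\lceil1/\varepsilon\rceil-1$, and Theorem 8 gives the upper bound in (i). Part (ii) follows from Lemmas 10 and 11. By Corollary 11 of reference (2), a monotone admissible Lance and Williams algorithm is nearest neighbor or farthest neighbor. Lemma 12 then gives (iii). □

## 4. THE EXACT PRICE FOR THE DIAMETER CRITERION

Let $D_k$ be the least possible value of the largest cluster diameter in a partition of $X$ into at most $k$ clusters.

**Definition 14.** A hierarchical algorithm *has diameter ratio $\alpha$* if, for every metric data set and every $k$, each cluster of its $k$-cluster stage has diameter at most $\alpha D_k$.

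Arutyunova and Röglin$^{(7)}$ proved that the ratio $3+2\sqrt2$ can be attained. They also proved (their Theorem 9) that, for each $\alpha<3+2\sqrt2$, there is a finite metric space on which every hierarchy has, for some $k$, a cluster of diameter greater than $\alpha D_k$ at its $k$-cluster stage.

**Lemma 15.** No monotone admissible algorithm has diameter ratio less than 6.

*Proof.* Run the algorithm on the space just described for $\alpha=5$. For some $k$, the $k$-cluster stage puts together points $x$ and $y$ with $d(x,y)>5D_k$. If $D_k=0$, the algorithm has no finite ratio. Otherwise, for $\eta>0$, put

$$g(t)=\lceil t/D_k\rceil+\eta t.$$

This function is strictly increasing and subadditive, and $g(0)=0$. Hence $g\circ d$ is a metric, and the algorithm produces the same stages from it. The new optimum is $g(D_k)=1+\eta D_k$, while $g(d(x,y))\ge6$. Let $\eta\to0$. □

The next construction uses the nesting rule of reference (7). Its geometric sequence of scales is replaced by distances observed in the clusters already formed.

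**Lemma 16.** There is a monotone admissible algorithm with diameter ratio 6.

*Proof.* We construct new thresholds $t_j$ and partitions $P_j$. Each cluster has a nonempty *anchor* contained in $X$. Let $s_j$ be the largest distance between a point of a cluster of $P_j$ and a point of that cluster's anchor.

Put $t_0=0$. Let $P_0$ be a partition into the fewest sets of diameter 0, each being its own anchor, so that $s_0=0$.

While $t_j$ is not the largest entry, let $t_j^+$ be the next larger entry and put

$$t_{j+1}=\max\{s_j,t_j^+\}.$$

Partition $X$ into the fewest sets $O$ of diameter at most $t_{j+1}$. Assign each cluster of $P_j$ to a set $O$ that meets its anchor. Combine, two at a time, the clusters assigned to the same $O$, and make $O$ the anchor of their union. This defines $P_{j+1}$. Only comparisons have been used, and the last partition is $\{X\}$.

For metric data, the triangle inequality gives

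$$s_{j+1}\le s_j+t_{j+1}\le2t_{j+1}.$$

It also shows that the clusters of $P_{j+1}$ have diameter at most $2s_j+t_{j+1}\le3t_{j+1}$.

Given $k$, take the least $j$ with $t_j\ge D_k$. Then $P_j$ has at most $k$ clusters, so the $k$-cluster stage refines it. If $j=0$, all its diameters are 0. Otherwise $t_{j-1}<D_k$. Since $D_k$ is an entry, $t_{j-1}^+\le D_k$. Also $s_{j-1}\le2t_{j-1}<2D_k$. Thus $t_j\le2D_k$, and the diameters are at most $6D_k$. □

Combining Lemmas 15 and 16 gives the exact price.

**Theorem 17.** With no restriction on running time, the least diameter ratio of a deterministic monotone admissible hierarchical algorithm is 6.

The algorithms given so far do not proceed by combining a closest pair of clusters. In reference (2), an *agglomerative* algorithm does so at every stage, defines the distances from the new cluster, and leaves all other distances unchanged. It is *metric admissible* if these distances form a metric (or pseudo-metric) whenever the original ones do. Farthest neighbor is the only Lance and Williams algorithm that is both monotone and metric admissible,$^{(2)}$ and it has no finite diameter ratio. Outside that family, an ordinal form of the doubling method$^{(3,6)}$ does much better.

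**Theorem 18.** There is a polynomial-time agglomerative algorithm, with a specified rule for ties, which is monotone admissible, is metric admissible, and has diameter ratio 8.

*Proof.* Each cluster has a center, initially its only point. At the start of a phase, let $s$ be the largest distance from a point to the center of its cluster, let $\mu$ be the smallest distance between two centers, and put $t=\max\{s,\mu\}$.

While two centers are within distance $t$, take a closest pair $x,y$ of centers. Add to the cluster of $x$, one at a time and beginning with that of $y$, every other cluster whose center is within $t$ of $x$. The union has center $x$, and it takes no further part in the phase. Only comparisons are used, so the algorithm is monotone admissible.

Let the data be metric. Throughout the phase, every point is within $s+t\le2t$ of its center. At its end, the centers are more than $t$ apart. Hence every phase starts with $s\le2\mu$, and so $t\le2\mu$. If the $k$-cluster stage is reached during a phase, then that phase began with more than $k$ centers, which gives $\mu\le D_k$. The diameters at that stage are therefore at most $4t\le8D_k$.

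It remains to define distances between clusters that produce these mergers. Use the distances between centers, with one exception. Suppose that the cluster of $x$ has just been enlarged and must next receive the cluster with center $z$. Give it distance $d(x,y)$ from that cluster, and distance $d(z,z')$ from each other cluster, with center $z'$.

All distances between centers are at least $d(x,y)$. The required pair is thus a closest pair, and ties are broken in its favor. The enlarged cluster is a copy of $z$ placed at distance $d(x,y)\le d(z,z')$ from $z$, so the metric (or pseudo-metric) axioms still hold. Distances between clusters that were not combined never change. □

## 5. CONCLUSIONS

For metric data, and by the criteria considered here, the weaknesses of nearest neighbor and farthest neighbor are not forced by monotone admissibility. For the diameter criterion, the condition raises the best possible ratio only from $3+2\sqrt2$ to 6. For $k$-median, $k$-means and all monotone symmetric norms, one dendrogram built from ranks can be cut to give a constant-factor solution for every $k$, provided that $\varepsilon k$ extra clusters are allowed. Numerical distances are needed only in choosing where to cut, and using them to build the tree cannot improve the exponent of $\varepsilon$ in Definition 2.

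The numerical constants in Theorem 8 are large, and its dependence on $\delta$ has not been shown to be optimal. It also remains open whether, for fixed $\delta$, the bound $\varepsilon^{-1-o(1)}$ can be replaced by $O(1/\varepsilon)$.

## REFERENCES

1. L. Fisher and J. Van Ness, Admissible clustering procedures, *Biometrika* **58**, 91–104 (1971).
2. Z. Chen and J. Van Ness, Characterizations of nearest and farthest neighbor algorithms by clustering admissibility conditions, *Pattern Recognition* **31**, 1573–1578 (1998).
3. S. Dasgupta and P. M. Long, Performance guarantees for hierarchical clustering, *J. Comput. System Sci.* **70**, 555–569 (2005).
4. A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt and J. Wargalla, Upper and lower bounds for complete linkage in general metric spaces, *Proc. APPROX/RANDOM*, article 18 (2021).
5. S. Dasgupta and E. S. Laber, New bounds on the cohesion of complete-link and other linkage methods for agglomeration clustering, arXiv:2405.00937 (2024).
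6. M. Charikar, C. Chekuri, T. Feder and R. Motwani, Incremental clustering and dynamic information retrieval, *SIAM J. Comput.* **33**, 1417–1440 (2004).
7. A. Arutyunova and H. Röglin, The price of hierarchical clustering, arXiv:2205.01417 (2022).
8. C. G. Plaxton, Approximation algorithms for hierarchical location problems, *J. Comput. System Sci.* **72**, 425–443 (2006).
9. J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, *J. Comput. System Sci.* **69**, 485–497 (2004).
10. M. Mendel and A. Naor, Maximum gradient embeddings and monotone clustering, *Combinatorica* **30**, 581–615 (2010).
11. A. Draganov, P. Weber, R. Jørgensen, A. Beer, C. Plant and I. Assent, Ultrametric cluster hierarchies: I want 'em all!, arXiv:2502.14018 (2025).
12. D. Ghoshdastidar, M. Perrot and U. von Luxburg, Foundations of comparison-based hierarchical clustering, *Advances in Neural Information Processing Systems* **32** (2019).
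13. D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran, Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance, arXiv:2609.11173 (2026).
14. J. Burkhardt, I. Caragiannis, K. Fehrs, M. Russo, C. Schwiegelshohn and S. Shyam, Low-distortion clustering with ordinal and limited cardinal information, arXiv:2402.04035 (2024).
15. A. H. Frink, Distance functions and the metrization problem, *Bull. Amer. Math. Soc.* **43**, 133–142 (1937).
16. M. Charikar, S. Khuller, D. M. Mount and G. Narasimhan, Algorithms for facility location problems with outliers, *Proc. 12th ACM–SIAM Symp. on Discrete Algorithms*, 642–651 (2001).
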